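# On the trade-off between linear solves and storage in Riccati ADI methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati ADI iterates for an algebraic Riccati equation with $m$ inputs and $p$ outputs can be generated in two ways. The RADI algorithm updates the residual factor and the feedback gain with a fixed number of long vectors, but uses $p+m$ shifted linear solves per step. The variant of Bertram and Faßbender uses $p$ solves, but keeps the whole Krylov basis. We show that for pairwise distinct shifts the two advantages cannot be combined. A short recurrence costs exactly $p+\min(m,p)$ solves per step, and below this threshold the storage must grow linearly.

The lower bound is proved in two settings. In the first, the shifts arrive one at a time, vectors are formed by linear combinations, and any fixed number of products with the system matrix $A$ is free. In the second, the shifts are known in advance and may be added in batches of fixed size, and data may be encoded by any algebraic operations. There, solves and products are counted together and averaged over the run. Both bounds assume exact real arithmetic, black-box access to $A$, and jointly independent input and output vectors. They hold for almost every symmetric negative definite $A$ of sufficiently large order.

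Two new algorithms show that the bounds are sharp. One is a short recurrence with $2p$ solves per step for every $m$. The other attains the optimal growth rate of the storage in the first setting if $m\le p$ or if only $p$ solves are allowed.

## 1. Introduction

We consider the large-scale algebraic Riccati equation

$$0=\mathcal R(X):=A^HX+XA+C^HC-XBB^HX \tag{1.1}$$

with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{p\times n}$ and $1\le m,p\ll n$. Given shifts $s_1,s_2,\ldots$ in the open right half plane $\mathbb C_+$, the Riccati ADI methods generate low-rank approximations $X_j$ with $\mathcal R(X_j)=R_jR_j^H$ and $R_j\in\mathbb C^{n\times p}$, see [2, 4, 9]. In optimal control one often needs only the feedback gain $K_j=X_jB$, together with $R_j$ for the stopping criterion [3]. The task studied here is to generate the matrices

$$W_j=[R_j~~K_j]\in\mathbb C^{n\times(p+m)}.$$

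Bertram and Faßbender [4] showed that every basis of the underlying rational Krylov space gives an algorithm for the same iterates, and they worked out two of these algorithms. Call the solution of a system with a matrix $A^H-\sigma I$ and one right-hand side a *solve*.

- Algorithm 3 in [4] is the RADI algorithm [2]. With the Sherman–Morrison–Woodbury formula it takes $p+m$ solves per step. It is a *short recurrence*: the number of vectors of length $n$ kept between steps is bounded.
- Algorithm 2 in [4] takes $p$ solves per step and was more than twenty times faster in a test with $m=100p$. However, it keeps all $pj$ basis vectors, and [4, Section 5.2] notes that it has no update of $K_j$ from recent information.

The more recent methods that extract the Riccati iterates from a Lyapunov ADI iteration [14, 15] face the same alternative, see [14, Remark 3]. A similar one is known for symmetric rational Krylov spaces. There the short-term Lanczos recurrence takes two solves per step, whereas the Arnoldi method takes one [6, Section 5.2], [11]. We are not aware of a proof, in either setting, that the extra solves are necessary. The closest classical result is the Faber–Manteuffel theorem [5], which concerns short recurrences of a prescribed form in polynomial Krylov spaces.

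Our aim is to determine how far the two algorithms can be improved. Throughout, the shifts are pairwise distinct and

$$\mu=\min(m,p).$$

The table lists the number of vectors kept after step $j$, up to terms bounded in $j$, if $q$ solves per step and no products with $A^H$ are used. The lower bounds are those of Theorem 4.1 for shifts that arrive one at a time.

| solves per step | necessary | sufficient (Section 5) | algorithms in [4] |
|---|---|---|---|
| $q=p$ | $\mu j$ | $\mu j$ | $pj$ |
| $p<q<p+m$, $\ m\le p$ | $(p+m-q)j$ | $(p+m-q)j$ | $pj$ |
| $p<q<2p$, $\ m>p$ | $(p+m-q)\,pj/m$ | $\min(p,p+m-q)\,j$ | $pj$ |
| $2p\le q<p+m$ | $0$ | $0$ | $pj$ |

Thus RADI uses the fewest solves possible for a short recurrence if and only if $m\le p$. The storage of Algorithm 2 in [4] grows at the smallest rate possible for $p$ solves if and only if $m\ge p$.

Theorem 4.2 shows that the threshold $p+\mu$ survives if the shifts are known in advance, if the stored data are encoded nonlinearly, and if a fixed number of shifts is added at a time as proposed in [4]. That theorem counts solves and products together. Both lower bounds concern exact arithmetic and the black-box model of Section 3. In contrast to the Faber–Manteuffel theorem, the obstruction is present already for symmetric $A$.

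Sections 2 and 3 collect auxiliary results on the iterates and on black-box algorithms. The lower bounds are proved in Section 4. The algorithms are derived in Section 5.

## 2. Preliminaries and Auxiliary Results on the Iterates

Let the shifts $s_i\in\mathbb C_+$ not be eigenvalues of $A^H$, and set

$$N_i=(A^H-s_iI)^{-1}C^H,\qquad G_i=B^HN_i,\qquad L_i=\begin{bmatrix}I_p\\G_i\end{bmatrix}.$$

With $Z_j=[N_1\cdots N_j]$, $\mathbf L_j=[L_1\cdots L_j]$, $H_j=\operatorname{diag}(s_1I_p,\ldots,s_jI_p)$ and $W_0=[C^H~~0]$ we have

$$A^HZ_j=W_0\mathbf L_j+Z_jH_j. \tag{2.1}$$

The Lyapunov equation

$$P_jH_j+H_j^HP_j=\mathbf L_j^H\mathbf L_j \tag{2.2}$$

has the solution $P_j=[L_i^HL_k/(\bar s_i+s_k)]_{i,k=1}^j$. It is positive definite, since it dominates $[I_p/(\bar s_i+s_k)]_{i,k}$. By [4, Section 4], see also [9], the Riccati ADI iterates are

$$X_j=Z_jP_j^{-1}Z_j^H,\qquad W_j=W_0+Z_jF_j,\qquad F_j=P_j^{-1}\mathbf L_j^H. \tag{2.3}$$

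These formulas are all we need from the theory of (1.1). For $s\in\mathbb C_+$ define

$$\Phi_j(s)=P_j^{-1}(H_j^H+sI)^{-1}\mathbf L_j^H,\qquad \Theta_j(s)=I_{p+m}-\mathbf L_j\Phi_j(s).$$

We write $Z_j\Phi_j(s)=[\alpha_j(s)~~\beta_j(s)]$, where $\beta_j(s)$ has $m$ columns, so that

$$\beta_j(s)=Z_jP_j^{-1}\big[G_i^H/(\bar s_i+s)\big]_{i=1}^j. \tag{2.4}$$

**Lemma 2.1.** *For $s\in\mathbb C_+$,*

$$A^HZ_jP_j^{-1}=-Z_jP_j^{-1}H_j^H+W_jF_j^H, \tag{2.5}$$

$$(H_j-sI)\Phi_j(s)=-F_j\Theta_j(s), \tag{2.6}$$

$$(A^H-sI)Z_j\Phi_j(s)=W_0-W_j\Theta_j(s). \tag{2.7}$$

*Proof.* Equation (2.2) gives $(H_j-sI)P_j^{-1}=-P_j^{-1}(H_j^H+sI)+F_jF_j^H$ for every $s\in\mathbb C$. The case $s=0$ and (2.1) yield (2.5). Multiplication by $(H_j^H+sI)^{-1}\mathbf L_j^H$ yields (2.6). By (2.1) and (2.6), the left-hand side of (2.7) equals $W_0(I-\Theta_j(s))-Z_jF_j\Theta_j(s)$. ∎

Next we pass from step $j\ge0$ to a step $k>j$. Coefficient matrices are padded with zero rows where necessary. Put

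$$\Gamma=\Gamma_{j,k}=\begin{bmatrix}-[\Phi_j(s_{j+1})L_{j+1}~\cdots~\Phi_j(s_k)L_k]\\ I_{(k-j)p}\end{bmatrix},\qquad \Sigma=\Gamma^HP_k\Gamma,$$

as well as $\hat H=\operatorname{diag}(s_{j+1}I_p,\ldots,s_kI_p)$, $\hat L=\mathbf L_k\Gamma$ and $\hat F=\Sigma^{-1}\hat L^H$. The block columns of $\hat L$ are $\Theta_j(s_i)L_i$. Those of $Z_k\Gamma$ are

$$\hat N_i=N_i-\alpha_j(s_i)-\beta_j(s_i)G_i,\qquad j<i\le k. \tag{2.8}$$

**Lemma 2.2.**

(a) *The range of $\Gamma$ is the $P_k$-orthogonal complement of the first $jp$ unit vectors in $\mathbb C^{kp}$. Moreover, $P_k^{-1}=\operatorname{diag}(P_j^{-1},0)+\Gamma\Sigma^{-1}\Gamma^H$ and $F_k=F_j+\Gamma\hat F$.*

(b) *$H_k\Gamma=\Gamma\hat H+F_j\hat L$ and $\Sigma\hat H+\hat H^H\Sigma=\hat L^H\hat L$.*

(c) *Each block row of $\hat F$ has rank $p$. In particular (take $j=0$), so has each block row of $F_k$.*

*Proof.* For $i>j$, the first $jp$ rows of the $i$th block column of $P_k$ equal $P_j\Phi_j(s_i)L_i$. Hence $\Gamma^HP_k=[0~~\Sigma]$, and (a) is block Gaussian elimination. The first identity in (b) is (2.6). The second follows by multiplying (2.2) for $P_k$ by $\Gamma^H$ and $\Gamma$. It implies $\hat F\hat F^H=\hat H\Sigma^{-1}+\Sigma^{-1}\hat H^H$, a matrix with positive definite diagonal blocks. This proves (c). ∎

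By (2.7),

$$\hat N_{j+1}=(A^H-s_{j+1}I)^{-1}W_j\Theta_j(s_{j+1})L_{j+1}. \tag{2.9}$$

So $p$ solves would give the new block if $G_{j+1}$ were known. But $G_{j+1}$ is only revealed by solves with the new shift. The first of these therefore miss $\hat N_{j+1}$ by vectors of the old Krylov space that depend on $\beta_j(s_{j+1})G_{j+1}$. The missing vectors must come from memory or from further solves. The next section makes this precise.

## 3. Preliminaries and Auxiliary Results on Black-Box Algorithms

In Sections 3 and 4 all data are real, $A$ is symmetric negative definite, the shifts are positive, and $[C^T~~B]$ has full column rank.

An algorithm knows $B$ and $C$ and learns about $A$ only through *calls*. In call $t$ it submits $x_t\in\mathbb R^n$ and $\sigma_t\in\mathbb R\cup\{\infty\}$, not an eigenvalue of $A$. It receives $y_t=(A-\sigma_tI)^{-1}x_t$ (a solve) or, if $\sigma_t=\infty$, $y_t=Ax_t$ (a product). The $\sigma_t$ need not be among the shifts $s_i$.

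Let $\mathbb K\subset\mathbb R$ be a countable field containing the entries of $B$ and $C$, the shifts, and the constants of the program. Between calls the algorithm may branch freely and compute any real number that is algebraic over the field generated by $\mathbb K$ and the numbers in its memory. This covers arithmetic, roots, access to single entries, and exact matrix decompositions. Some restriction of this kind is needed to prevent two real numbers from being packed into one.

We call $A$ *generic* if its entries on and above the diagonal are algebraically independent over $\mathbb K$. Almost every $A$ is generic. From now on $A$ is generic, at most $J$ shifts and $T$ calls are involved, and

$$n\ge 2T+2J(m+p). \tag{3.1}$$

We use two classical ideas. One is to perturb $A$ where it has not been probed, as in [10]. The other is to measure stored information by the rank of a derivative, as in [1].

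Let $\mathbb L$ be the field of real numbers algebraic over $\mathbb K(A)$. For each real symmetric $E$ there is a unique derivation $\partial_E:\mathbb L\to\mathbb R$ that vanishes on $\mathbb K$ and satisfies $\partial_EA=E$. It is differentiation in the direction $E$, and it is linear in $E$. A derivation that vanishes on a subfield also vanishes on all numbers algebraic over it, and a derivation of a subfield extends to $\mathbb L$ [8, Chapter VIII, §5].

Let $\mathbb K_t\subset\mathbb L$ consist of the real numbers algebraic over $\mathbb K(y_1,\ldots,y_t)$. A matrix is *over* $\mathbb K_t$ if its entries lie in $\mathbb K_t$, and a subspace is over $\mathbb K_t$ if it has a basis over $\mathbb K_t$. Everything computed before call $t$ is over $\mathbb K_{t-1}$. The lemmas of this section hold for every sequence of calls in which $x_t$ and each finite $\sigma_t$ are over $\mathbb K_{t-1}$.

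Set $d_t=y_t$ for a solve and $d_t=x_t$ for a product, and define

$$\mathcal D_t=\operatorname{span}\{d_1,\ldots,d_t\},\qquad \mathcal E_t=\{E=E^T: E\mathcal D_t=0\}.$$

The vectors $d_i$ and $Ad_i$, $i\le t$, are over $\mathbb K_t$, and a consistent linear system over $\mathbb K_t$ has a solution over $\mathbb K_t$. Hence, for $v\in\mathcal D_t$ and positive $s\in\mathbb K$,

$$v\text{ is over }\mathbb K_t\iff(A-sI)v\text{ is over }\mathbb K_t. \tag{3.2}$$

**Lemma 3.1.** *Let $v_1,\ldots,v_r$ be linearly independent modulo a subspace $\mathcal D$. Let $u_1,\ldots,u_r$ be orthogonal to $\mathcal D$ and to all $v_i$. Then there is a symmetric $E$ with $E\mathcal D=0$ and $Ev_i=u_i$. For $r=1$ it suffices that $u_1\perp\mathcal D$.*

*Proof.* Choose $w_i\perp\mathcal D$ with $w_i^Tv_k=\delta_{ik}$ and take $E=\sum_i(u_iw_i^T+w_iu_i^T)$. For $r=1$ subtract $(u_1^Tv_1)w_1w_1^T$. ∎

**Lemma 3.2.** *Let $E\in\mathcal E_t$.*

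(a) *$\partial_E$ vanishes on $\mathbb K_t$.*

(b) *Let $g$ be a vector over $\mathbb L$ such that $v=\partial_Eg$ is over $\mathbb K_t$. If a polynomial $\phi$ with coefficients in $\mathbb K_t$ vanishes at $g$, then so does $v^T\nabla\phi$, and $\phi$ vanishes on the line $g+\mathbb Rv$.*

*Proof.* If $\partial_E$ annihilates $x_i$ and $\sigma_i$, then

$$\partial_Ey_i=-(A-\sigma_iI)^{-1}Ed_i\ \text{ for a solve},\qquad \partial_Ey_i=Ed_i\ \text{ for a product}. \tag{3.3}$$

This gives (a) by induction. In (b) we have $0=\partial_E(\phi(g))=v^T\nabla\phi(g)$. The polynomial $v^T\nabla\phi$ again has coefficients in $\mathbb K_t$. By repetition, all derivatives of $\phi$ in the direction $v$ vanish at $g$. ∎

**Lemma 3.3.**

(a) *The eigenvalues of $A$ are simple. The columns of the matrices $(A-s_kI)^{-1}[C^T~~B]$, $k\le J$, taken together, are linearly independent.*

(b) *Let $j\le J$, $1\le r\le m$, and let $z_1,\ldots,z_w\in\mathbb K$ be distinct and positive with $wr\le j\min(p,r)$. Then the first $r$ columns of $\beta_j(z_1),\ldots,\beta_j(z_w)$, taken together, are linearly independent.*

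*Proof.* (a) Each claim says that some rational function over $\mathbb K$ does not vanish at $A$, so one symmetric example suffices. For the first claim this is clear. For the second, choose orthogonal coordinates in which the range of $[C^T~~B]$ is that of $(1,\ldots,1)^T\otimes I_{m+p}$, with $J$ ones and padded with zero rows. Take $\operatorname{diag}(\operatorname{diag}(-1,\ldots,-J)\otimes I_{m+p},-I)$ as the example. The claim then reduces to the nonsingularity of a Cauchy matrix.

(b) We have $\partial_EG_i=-((A-s_iI)^{-1}B)^TEN_i$. By (a), these $j$ matrices can be given arbitrary values by the choice of $E$. By Lemma 3.2(b) with $t=0$, a polynomial over $\mathbb K$ that vanishes at $(G_1,\ldots,G_j)$ does so with all its partial derivatives. Hence it is the zero polynomial.

Let $\Pi$ consist of the first $r$ columns of $I_m$. By (2.4) and (a), it now suffices to find any matrices $G_i$ for which $[G_i^T\Pi/(s_i+z_k)]_{i,k}$ has full column rank. Give each $G_i^T\Pi$ exactly $\min(p,r)$ nonzero rows, and let these rows, for $i=1,\ldots,j$, run cyclically through the unit vectors of $\mathbb R^r$. Each unit vector then occurs for at least $w$ different indices $i$. After permuting and deleting zero rows, the matrix is block diagonal. Its blocks are Cauchy matrices with $w$ columns and at least $w$ rows. ∎

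**Lemma 3.4.**

(a) *Let $s\in\mathbb K$ be positive and $z\in\operatorname{range}[C^T~~B]$. If $(A-sI)^{-1}z\in\mathcal D_t\setminus\mathcal D_{t-1}$, then $\sigma_t=s$.*

(b) *If $W_k$ is over $\mathbb K_t$, then $\operatorname{range}Z_k\subset\mathcal D_t$ and $Z_k$ is over $\mathbb K_t$.*

*Proof.* (a) We have $d_t\notin\mathcal D_{t-1}$ and, after scaling, $z=(A-sI)(d_t+d)$ with $d\in\mathcal D_{t-1}$. Here $(A-sI)d_t$ equals $x_t+(\sigma_t-s)y_t$ for a solve and $y_t-sx_t$ for a product. If $\sigma_t\ne s$, it follows that

$$y_t\in\operatorname{range}[C^T~~B]+\mathbb Rx_t+(A-sI)\mathcal D_{t-1}.$$

This space is over $\mathbb K_{t-1}$, so it contains $\partial_Ey_t$ for all $E\in\mathcal E_{t-1}$. Its dimension is at most $m+p+t$. By (3.3) and Lemma 3.1, these derivatives fill a space of dimension at least $n-t+1$. This contradicts (3.1).

(b) Suppose that $w\perp\mathcal D_t$ and $w^TZ_k\ne0$. Let $F^{(i)}$ be the block rows of $F_k$. By Lemma 2.2(c) there is a vector $a$ for which the numbers $c_i=w^TN_iF^{(i)}a$ are not all zero. For any $u\perp\mathcal D_t+\operatorname{range}Z_k$, the matrix $E=uw^T+wu^T$ lies in $\mathcal E_t$. Hence

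$$0=(\partial_EW_k)a=-\psi(A)u+Z_k(\partial_EF_k)a,\qquad \psi(z)=\sum_{i=1}^k\frac{c_i}{z-s_i}.$$

The function $\psi$ has fewer than $k$ zeros, so $\dim\ker\psi(A)<k$. The vectors $\psi(A)u$ thus fill a space of dimension greater than $n-t-kp-k$, which is at least $kp$ by (3.1). They cannot all lie in $\operatorname{range}Z_k$. This contradiction proves the inclusion, and the last claim follows from (3.2). ∎

We now turn to the central lemma. Let $1\le j<j'\le J$ and $t_0\le t_1$ be such that $W_j$ is over $\mathbb K_{t_0}$ and $W_{j'}$ is over $\mathbb K_{t_1}$. In what follows, $k$ runs from $j+1$ to $j'$. With $\hat N_k$ as in (2.8), put

$$\mathcal D'=\operatorname{span}\{d_t:t_0<t\le t_1\},\qquad \mathcal U=\Big(\mathcal D'+\sum_k\operatorname{range}\hat N_k\Big)\cap\mathcal D_{t_0}.$$

The space $\mathcal U$ consists of the old vectors that reappear in this phase of the computation. The progress made with the shift $s_k$ is recorded by

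$$\mathcal A_k(t)=\{a\in\mathbb R^p:N_ka\in\mathcal D_t\},\qquad \mathcal B_k(t)=\{b\in\mathbb R^m:(A-s_kI)^{-1}Bb\in\mathcal D_t\}.$$

Both spaces are over $\mathbb K_t$, being the preimages of $(A-s_kI)\mathcal D_t$ under $C^T$ and $B$. The second one accounts for algorithms that learn rows of $G_k$ by solving with $B$.

Finally, let $\mathcal T$ be a linear space of $\kappa\times n$ matrices that is over $\mathbb K_{t_0}$. We measure the size of a subspace $\mathcal V\subset\mathbb R^n$ by

$$\rho(\mathcal V)=\dim\{\Delta|_{\mathcal V}:\Delta\in\mathcal T\}.$$

The function $\rho$ is monotone, and adding one vector to $\mathcal V$ raises it by at most $\kappa$.

**Lemma 3.5.** *Let $\mathcal C_k\subset\mathbb R^m$ be subspaces over $\mathbb K_{t_0}$ with $\dim\mathcal C_k\le p-\dim\mathcal A_k(t_0)$, and let*

$$\mathcal U_0=\sum_k\big(\hat N_k\mathcal A_k(t_0)+\beta_j(s_k)\mathcal C_k\big).$$

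*Then $\rho(\mathcal U)\ge\rho(\mathcal U_0)-\kappa\sum_k\dim\mathcal B_k(t_1)$.*

*Proof.* By Lemma 3.4(b), the matrices $\alpha_j(s_k)$ and $\beta_j(s_k)$ are over $\mathbb K_{t_0}$ and their columns lie in $\mathcal D_{t_0}$. For $t=t_0,\ldots,t_1$ we construct subspaces $\mathcal Y_t\subset\mathcal U$ and $\mathcal C_k(t)\subset\mathcal B_k(t)^\perp$ over $\mathbb K_t$ such that $\dim\mathcal C_k(t)\le p-\dim\mathcal A_k(t)$ and

$$\rho\Big(\mathcal Y_t+\sum_k\beta_j(s_k)\mathcal C_k(t)\Big)\ge\rho(\mathcal U_0)-\kappa\sum_k\dim\mathcal B_k(t). \tag{3.4}$$

This proves the lemma, because $\mathcal A_k(t_1)=\mathbb R^p$ by Lemma 3.4(b), so that $\mathcal C_k(t_1)=0$.

For $t=t_0$ take $\mathcal Y_{t_0}=\sum_k\hat N_k\mathcal A_k(t_0)$ and $\mathcal C_k(t_0)=\mathcal C_k\cap\mathcal B_k(t_0)^\perp$. By (2.8) and (3.2), $\mathcal Y_{t_0}$ lies in $\mathcal U$ and is over $\mathbb K_{t_0}$. The intersection removes at most $\dim\mathcal B_k(t_0)$ dimensions from $\mathcal C_k$, so (3.4) holds. The passage from $t-1$ to $t$ has two parts.

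*Exchange.* Suppose that $\mathcal A_k(t)\ne\mathcal A_k(t-1)$ for some $k$. By Lemma 3.4(a), $\sigma_t=s_k$, so this $k$ is unique, and $\dim\mathcal A_k$ grows by one. If there is no such $k$, or if $\mathcal C_k(t-1)=0$, this part is skipped.

Otherwise $N_ka=d_t+d$ for some $a\in\mathbb R^p$ and $d\in\mathcal D_{t-1}$. Equivalently,

$$C^Ta-(A-s_kI)d=x_t.$$

This is a linear system over $\mathbb K_{t-1}$ for $a$ and the coefficients of $d$ with respect to $d_1,\ldots,d_{t-1}$. We may therefore take $d=u+u'$ with $u\in\mathcal D_{t_0}$, $u'\in\mathcal D'$ and with $a,u,u'$ over $\mathbb K_{t-1}$. The vector

$$e=\hat N_ka-d_t-u'=u-\alpha_j(s_k)a-\beta_j(s_k)B^TN_ka$$

lies in $\mathcal U$ and is over $\mathbb K_t$.

Split $\mathcal C_k(t-1)=\mathcal C'\oplus\mathbb Rc$ over $\mathbb K_{t-1}$. We have $N_ka\notin\mathcal D_{t-1}$ and

$$c\in\mathcal B_k(t-1)^\perp=B^T(A-s_kI)^{-1}\mathcal D_{t-1}^\perp.$$

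So Lemma 3.1 provides $E\in\mathcal E_{t-1}$ with $B^T(A-s_kI)^{-1}EN_ka=c$. For this $E$ we get $\partial_Ee=\beta_j(s_k)c$. Now let

$$\mathcal V=\mathcal Y_{t-1}+\beta_j(s_k)\mathcal C'+\sum_{i\ne k}\beta_j(s_i)\mathcal C_i(t-1).$$

The set of all $v$ with $\rho(\mathcal V+\mathbb Rv)\le\rho(\mathcal V+\mathbb Re)$ is given by the vanishing of minors, which are polynomials in $v$ with coefficients in $\mathbb K_{t-1}$. It contains $e$. By Lemma 3.2(b) it contains $e+\lambda\beta_j(s_k)c$ for all real $\lambda$. It is also closed and invariant under nonzero scaling. Dividing by $\lambda$ and letting $\lambda\to\infty$ shows that it contains $\beta_j(s_k)c$. Hence we can replace $\mathcal Y_{t-1}$ by $\mathcal Y_{t-1}+\mathbb Re$ and $\mathcal C_k(t-1)$ by $\mathcal C'$ without decreasing the left-hand side of (3.4).

*Restriction.* Intersect each of the current spaces $\mathcal C_i$ with $\mathcal B_i(t)^\perp$. This removes at most $\dim\mathcal B_i(t)-\dim\mathcal B_i(t-1)$ dimensions, each of which lowers $\rho$ by at most $\kappa$. The resulting spaces have all the required properties. ∎

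## 4. Main Results

Both theorems follow from Lemma 3.5, with two different choices of $\rho$.

### 4.1. Shifts that arrive one at a time

We speak of a *vector algorithm* if the following holds. After step $j$ it retains $M$ vectors of length $n$, among them the columns of $B$, $C^T$ and $W_j$, and any number of scalars. In step $j+1$, every submitted vector and every column of $W_{j+1}$ is a linear combination of the retained vectors and of the answers received so far in that step. Both algorithms from [4] are of this kind.

Products are usually much cheaper than solves, so we count them separately. A *block product* multiplies $A$ by arbitrarily many available vectors at once.

**Theorem 4.1.** *Let the data be as in Section 3, let $A$ be generic, and let $p\le q<p+\mu$ and $\nu\ge0$. Suppose that a vector algorithm has computed $W_j$ with $T_0$ calls and retains $M$ vectors, and that $n\ge2T_0+4(j+2)(m+p)$. If from this state it can compute $W_{j+1}$ for every new rational shift $s_{j+1}>0$ with at most $q$ solves and $\nu$ block products, then*

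$$M\ge\frac{p+m-q}{\nu+1}\left\lfloor\frac{\mu j}{m}\right\rfloor. \tag{4.1}$$

*Proof.* We may assume $(\nu+1)M\le pj$, since otherwise (4.1) holds. Let $\mathcal V$ be the span of the retained vectors, and put $\mathcal V_i=\mathcal V+A\mathcal V+\cdots+A^i\mathcal V$. Insert $(\nu+1)M$ products before step $j+1$, so that $\mathcal V_\nu\subset\mathcal D_{t_0}$ for $t_0=T_0+(\nu+1)M$.

A solve satisfies $Ay_t=x_t+\sigma_ty_t$. By induction, after $i$ block products in step $j+1$, every available vector lies in the sum of $\mathcal V_i$ and the span of the answers to the solves made so far in this step. In particular, each product in this step is applied to a vector of $\mathcal D_{t-1}$. By (3.2) it enlarges neither $\mathbb K_{t-1}$ nor $\mathcal D_{t-1}$, and we delete it from the list of calls. The step then ends at some $t_1\le t_0+q$, and (3.1) holds with $T=t_1$ and $J=j+1$. By Lemma 2.2,

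$$\operatorname{range}\hat N_{j+1}=\operatorname{range}(W_{j+1}-W_j)\subset\mathcal V_\nu+\mathcal D'.$$

Hence $\mathcal U\subset\mathcal V_\nu+(\mathcal D'\cap\mathcal D_{t_0})$.

Choose $s=s_{j+1}$ different from $s_1,\ldots,s_j$ and $\sigma_1,\ldots,\sigma_{t_0}$. By Lemma 3.4(a), $\mathcal D_{t_0}$ meets the range of $(A-sI)^{-1}[C^T~~B]$ only in $0$. In particular $\mathcal A_{j+1}(t_0)=0$. With $b=\dim\mathcal B_{j+1}(t_1)$, Lemma 3.4(b) gives $\dim\mathcal D_{t_1}-\dim\mathcal D_{t_0}\ge p+b$. Therefore $\dim(\mathcal D'\cap\mathcal D_{t_0})\le q-p-b$.

Take $\kappa=1$ and let $\mathcal T$ consist of the row vectors that annihilate $\mathcal V_\nu$. Then $\rho$ is the dimension modulo $\mathcal V_\nu$, and $\rho(\mathcal U)\le q-p-b$. Apply Lemma 3.5 with $\mathcal C_{j+1}$ spanned by at most $p$ unit vectors, chosen to select as many columns of $\beta_j(s)$ as possible that are independent modulo $\mathcal V_\nu$. This yields

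$$\min\{p,\ \rho(\operatorname{range}\beta_j(s))\}\le q-p.$$

As $q-p<p$, we conclude that $\rho(\operatorname{range}\beta_j(s))\le q-p$.

The space $\mathcal V_\nu$ does not depend on $s$. Take $w=\lfloor\mu j/m\rfloor$ different values of $s$. By Lemma 3.3(b), the corresponding ranges span a space of dimension $mw$. Thus $mw\le\dim\mathcal V_\nu+(q-p)w$, and (4.1) follows from $\dim\mathcal V_\nu\le(\nu+1)M$. ∎

### 4.2. Shifts known in advance and added several at a time

We now admit every algorithm of Section 3. It knows all shifts from the start and may distribute its calls freely. It has to *deliver* $W_j$, that is, hold it in memory, only after every $\ell$th shift. Let $S_j$ be the number of real numbers in memory at the moment when $W_j$ is delivered. Earlier results can be used again only if they are kept in memory.

**Theorem 4.2.** *Let the data be as in Section 3, let $A$ be generic, let $J/\ell\ge2$ be a power of two, and let $n\ge4J(m+p)$. If an algorithm delivers $W_\ell,W_{2\ell},W_{3\ell},\ldots,W_J$ in this order with $T$ calls in total, then*

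$$T\ge(p+\mu)J-\mu\ell-\frac{\ell}{n}\sum_{j\in\{\ell,2\ell,4\ell,\ldots,J/2\}}\big(S_j+16p^2J^2\big). \tag{4.2}$$

*Proof.* We may assume $T\le(p+\mu)J\le 2pJ$, so that (3.1) holds. Fix an index $j$ from the sum and put $j'=2j$. Let $t_0$ and $t_1$ be the numbers of calls made when $W_j$ and $W_{2j}$ are delivered. Let $\xi\in\mathbb R^{S_j}$ be the content of the memory when $W_j$ is delivered. Write $Z=Z_{2j}$, $H=H_{2j}$, $b_k=\dim\mathcal B_k(T)$ and

$$f=\dim\mathcal D_{t_1}-\dim\mathcal D_{t_0},\qquad \mathcal F=\mathcal D_{t_1}+A\mathcal D_{t_1}.$$

Then $\dim\mathcal F\le2T$. By Lemmas 3.3(a) and 3.4(b), $Z$ has full column rank, $\operatorname{range}Z\subset\mathcal D_{t_1}$, and $2jp\le T$.

*Step 1: the choice of $\rho$.* Select from the $d_t$ a basis matrix $D$ of $\mathcal D_{t_1}$ whose leading columns $D_0$, taken from $d_1,\ldots,d_{t_0}$, form a basis of $\mathcal D_{t_0}$. Define the linear map $\Delta_E:\mathcal D_{t_1}\to\mathbb R^n$ by $\Delta_ED=\partial_ED$. By the product rule,

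$$\Delta_Ev-\partial_Ev\in\mathcal F\qquad\text{for all }v\in\mathcal D_{t_1}\text{ over }\mathbb L. \tag{4.3}$$

Take $\kappa=n$ and $\mathcal T=\{(\partial_ED_0)(D_0^TD_0)^{-1}D_0^T:E=E^T\}$. The restrictions of the $\partial_E$ to $\mathbb K_{t_0}$ are exactly the real linear combinations of the partial derivatives with respect to a transcendence basis of $\mathbb K_{t_0}$ over $\mathbb K$. These partial derivatives map $\mathbb K_{t_0}$ into itself, so $\mathcal T$ is over $\mathbb K_{t_0}$. For $\mathcal V\subset\mathcal D_{t_0}$, the number $\rho(\mathcal V)$ is the rank of $E\mapsto\Delta_E|_{\mathcal V}$.

*Step 2: a lower bound for $\rho(\mathcal U)$.* Let $\mathcal C_k$ be spanned by the first $\max\{0,\mu-\dim\mathcal A_k(t_0)\}$ unit vectors. The columns of the $\hat N_k$ are independent modulo $\operatorname{range}Z_j$. Together with Lemma 3.3(b) for $r=\mu$ and $w=j$, this gives $\dim\mathcal U_0\ge\mu j$. Moreover, $\mathcal U_0\subset\mathcal D_{t_0}\cap\operatorname{range}Z$.

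Let $V_1,\ldots,V_{2j}\in\mathbb R^{n\times p}$ have columns in $\mathcal F^\perp$. The columns of $(A-s_iI)V_i$ are orthogonal to $\operatorname{range}Z$. By Lemma 3.1 there is an $E$ with $EN_i=-(A-s_iI)V_i$, that is, $\partial_EN_i=V_i$, for all $i$. By (4.3), every linear map from $\operatorname{range}Z$ to $\mathcal F^\perp$ agrees modulo $\mathcal F$ with some $\Delta_E$. So $\rho(\mathcal U_0)\ge\mu j(n-2T)\ge\mu jn-T^2$, and Lemma 3.5 gives

$$\rho(\mathcal U)\ge n\Big(\mu j-\sum_{j<k\le2j}b_k\Big)-T^2. \tag{4.4}$$

*Step 3: perturbations that go unnoticed.* Let

$$\mathcal I=\{E=E^T:\ \partial_E\xi=0,\ E\mathcal D'=0\}.$$

This space has codimension at most $S_j+n(t_1-t_0)$ in the symmetric matrices. We have $\mathcal I\cap\mathcal E_{t_0}\subset\mathcal E_{t_1}$, and $\dim\mathcal E_{t_0}-\dim\mathcal E_{t_1}\ge f(n-T)$ by Lemma 3.1. Hence

$$\operatorname{codim}(\mathcal I+\mathcal E_{t_0})\le S_j+n(t_1-t_0-f)+T^2. \tag{4.5}$$

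Let $\mathcal W\subset\mathcal F$ be spanned by the vectors $d_t$ and $Ad_t$, $t_0<t\le t_1$, and by the columns of $C^T,W_j,W_{j+\ell},\ldots,W_{2j}$. For $E\in\mathcal I$, induction with (3.3) shows that $\partial_E$ annihilates every number held in memory between the two deliveries. So it annihilates all these spanning vectors. The space $\mathcal W\cap\mathcal D_{t_1}$ is over $\mathbb L$, and the product rule and (4.3) give

$$\Delta_E(\mathcal W\cap\mathcal D_{t_1})\subset\mathcal F\qquad\text{for }E\in\mathcal I. \tag{4.6}$$

*Step 4: the steps inside a batch.* Put

$$\mathcal G=\{g:Zg\in\mathcal W\},\qquad\mathcal G'=\{g:Zg\in\mathcal D'\}\subset\mathcal G,\qquad\delta=\dim\mathcal G-\dim\mathcal G'.$$

On $\{E=E^T:E\mathcal D'=0\}$, the map $E\mapsto EZ$ has rank at least $(2jp-\dim\mathcal G')(n-T)$ by Lemma 3.1. The map $E\mapsto\partial_EZ$ has the same kernel, and restricting it to $\mathcal I$ lowers its rank by at most $S_j$. For $E\in\mathcal I$, (4.3) and (4.6) give $(\partial_EZ)\mathcal G\subset\mathcal F$. Therefore

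$$(2jp-\dim\mathcal G')(n-T)-S_j\le(2jp-\dim\mathcal G)n+2T\dim\mathcal G,$$

which implies

$$n\delta\le S_j+3T^2. \tag{4.7}$$

By (2.1), $H\mathcal G'\subset\mathcal G$. Write $\mathcal G=\mathcal G'\oplus\mathcal G''$ and $\mathcal G_a=\mathcal G+H\mathcal G+\cdots+H^a\mathcal G$. Then $\mathcal G_a=\mathcal G+H\mathcal G''+\cdots+H^a\mathcal G''$, so $\dim\mathcal G_a\le\dim\mathcal G+a\delta$.

Consider one batch, from step $i$ to step $i+\ell$, where $i\in\{j,j+\ell,\ldots,2j-\ell\}$, and use Lemma 2.2 with $\Gamma=\Gamma_{i,i+\ell}$. The columns of $F_i$ and of $\Gamma\hat F=F_{i+\ell}-F_i$ lie in $\mathcal G$. From $\Gamma\hat H=H\Gamma-F_i\hat L$ we obtain by induction that the columns of $\Gamma\hat H^a\hat F$ lie in $\mathcal G_a$. By Lemma 2.2(c) and Lagrange interpolation at the $\ell$ shifts of the batch, $[\hat F~~\hat H\hat F\cdots\hat H^{\ell-1}\hat F]$ has full row rank. So $\operatorname{range}\Gamma_{i,i+\ell}\subset\mathcal G_{\ell-1}$. By Lemma 2.2(a), these ranges add up to $\operatorname{range}\Gamma_{j,2j}$. It follows that

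$$\mathcal U\subset\mathcal D'+Z\mathcal G_{\ell-1}.$$

*Step 5: conclusion.* For $E\in\mathcal E_{t_0}$ we have $\Delta_E|_{\mathcal U}=0$. For $E\in\mathcal I$, (4.6) shows that $\Delta_E$ maps $\mathcal D'+Z\mathcal G$ into $\mathcal F$. The space $\mathcal D'+Z\mathcal G$ has dimension at most $T$ and codimension at most $(\ell-1)\delta$ in $\mathcal D'+Z\mathcal G_{\ell-1}$. Hence $E\mapsto\Delta_E|_{\mathcal U}$ has rank at most $2T^2+n(\ell-1)\delta$ on $\mathcal I+\mathcal E_{t_0}$. With (4.5) and (4.7) we get

$$\rho(\mathcal U)\le n(t_1-t_0-f)+\ell(S_j+3T^2).$$

Comparison with (4.4) gives

$$t_1-t_0-f\ge\mu j-\sum_{j<k\le2j}b_k-\frac\ell n(S_j+4T^2).$$

The left-hand side counts the calls $t\in(t_0,t_1]$ with $\mathcal D_t=\mathcal D_{t-1}$. Sum over $j=\ell,2\ell,4\ell,\ldots,J/2$. The left-hand sides add up to at most $T-\dim\mathcal D_T$, and the indices $j$ add up to $J-\ell$. Finally, $\dim\mathcal D_T\ge pJ+\sum_{\ell<k\le J}b_k$ by Lemmas 3.3(a) and 3.4(b). The terms $b_k$ cancel, and $T\le2pJ$ yields (4.2). ∎

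**Corollary 4.3.** *In the situation of Theorem 4.2, let $n\ge16p^2J^2$ and $S_j\le(\gamma j+M)n$ for all $j$, with $\gamma,M\ge0$. Then*

$$\frac TJ\ge p+\mu-\ell\gamma-\frac\ell J\big(\mu+(M+1)\log_2J\big).$$

*Proof.* The sum in (4.2) has at most $\log_2J$ terms, and its indices add up to less than $J$. ∎

In particular, with bounded storage ($\gamma=0$) and a fixed batch size, the average number of calls per shift is at least $p+\mu-O(\log J/J)$.

## 5. New Algorithms

We return to complex data and arbitrary $A$ as in Section 2. In Sections 5.1 and 5.2, each shift need only be known when its step begins.

### 5.1. A short recurrence with $2p$ solves

Use Lemma 2.2 with $k=j+1$ and $s=s_{j+1}$. Then $\hat L=\Theta_j(s)L_{j+1}$ and $\Sigma=\hat L^H\hat L/(2\operatorname{Re}s)$, so $\hat L$ has rank $p$. Let the columns of $Q_{j+1}$ be an orthonormal basis of its range, and put $V=(A^H-sI)^{-1}W_jQ_{j+1}$. By (2.9) and Lemma 2.2(a),

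$$X_{j+1}=X_j+2\operatorname{Re}(s)\,VV^H,\qquad W_{j+1}=W_j+2\operatorname{Re}(s)\,VQ_{j+1}^H. \tag{5.1}$$

This has the form of a tangential ADI step for a Lyapunov equation [13].

It remains to evaluate $\Theta_j$. Put $Y(z)=\Gamma^H(H_{j+1}^H+zI)^{-1}\mathbf L_{j+1}^H$. Lemma 2.2(a) gives $\Theta_{j+1}(z)=\Theta_j(z)-\hat F^HY(z)$. By Lemma 2.2(b),

$$\Gamma^H(H_{j+1}^H+zI)=(z+\bar s)\Gamma^H+\hat L^HF_j^H.$$

Multiplying by $(H_{j+1}^H+zI)^{-1}\mathbf L_{j+1}^H$ yields $(z+\bar s)Y(z)=\hat L^H\Theta_j(z)$. Hence

$$\Theta_{j+1}(z)=\Big(I-\frac{2\operatorname{Re}s}{z+\bar s}\,Q_{j+1}Q_{j+1}^H\Big)\Theta_j(z),\qquad\Theta_0=I. \tag{5.2}$$

This is the classical Schur recursion for the Pick matrix $P_j$, see [7]. It involves no vectors of length $n$.

**Algorithm 1** (short recurrence with $2p$ solves per step).

*Input:* $A$, $B$, $C$ and distinct shifts $s_1,\ldots,s_j\in\mathbb C_+$ outside the spectrum of $A^H$.
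*Output:* $W=[R_j~~K_j]$.

1. Initialize $W=[C^H~~0]$.
2. For $k=1,\ldots,j$:
   1. Solve $(A^H-s_kI)N=C^H$ and set $L=\begin{bmatrix}I_p\\B^HN\end{bmatrix}$.
   2. For $i=1,\ldots,k-1$, replace $L$ by $L-\dfrac{2\operatorname{Re}s_i}{s_k+\bar s_i}\,Q_i(Q_i^HL)$.
   3. Orthonormalize the columns of $L$ to obtain $Q_k$.
   4. Solve $(A^H-s_kI)V=WQ_k$.
   5. Replace $W$ by $W+2\operatorname{Re}(s_k)\,VQ_k^H$.

Equations (5.1) and (5.2) prove the following theorem.

**Theorem 5.1.** *For pairwise distinct shifts, Algorithm 1 generates $W_1,W_2,\ldots$ with $2p$ solves per step and no products. Between steps it retains only $B$, $C$, $W_j$, the shifts, and the $jp(m+p)$ entries of $Q_1,\ldots,Q_j$.*

Both systems in a step have the same matrix. Taking RADI for $m\le p$ and Algorithm 1 for $m>p$, we see that the threshold $p+\mu$ in Theorems 4.1 and 4.2 is attained.

### 5.2. Trading solves for storage

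**Theorem 5.2.** *Let $1\le r\le m$ and $\nu\ge0$. For pairwise distinct shifts there is a vector algorithm that generates $W_1,W_2,\ldots$ with $q=p+m-r$ solves and $\nu$ block products with $A^H$ per step, and that after step $j$ retains*

$$M=\min(p,r)\left\lceil\frac j{\nu+1}\right\rceil+2(m+p) \tag{5.3}$$

*vectors.*

*Proof.* Let $\Pi$ consist of the first $r$ columns of $I_m$. Write $G_i^H\Pi=\Omega_i\Psi_i$, with $\Psi_i=I_r$ if $r\le p$ and $\Omega_i=I_p$ otherwise. Then $\Omega_i$ has $\min(p,r)$ columns. Let $Z_jP_j^{-1}=[\tilde N_1\cdots\tilde N_j]$. Divide the indices $1,\ldots,j$ into consecutive groups $g$ of size $\nu+1$, the last one possibly smaller. The algorithm retains $B$, $C^H$, $W_j$ and the sums

$$D_g=\sum_{i\in g}\tilde N_i\Omega_i.$$

It also keeps the shifts and $G_1,\ldots,G_j$, which determine all small matrices used below. A step with the shift $s=s_{j+1}$ has three parts.

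First, we form $\beta_j(s)\Pi=\sum_i\tilde N_i\Omega_i\Psi_i/(\bar s_i+s)$. For each group choose a matrix polynomial $\pi_g(z)=\sum_{a=0}^\nu z^a\pi_{g,a}$ with $\pi_g(-\bar s_i)=\Psi_i/(\bar s_i+s)$ for $i\in g$. The blocks $\sum_gD_g\pi_{g,a}$ are available. They have the form $Z_jP_j^{-1}\Xi_a$ with known $\Xi_a$, and

$$\beta_j(s)\Pi=Z_jP_j^{-1}\sum_{a=0}^\nu(-H_j^H)^a\,\Xi_a.$$

By (2.5), one block product turns $Z_jP_j^{-1}\Xi$ into $Z_jP_j^{-1}(-H_j^H)\Xi$. So Horner's rule evaluates the sum with $\nu$ block products. This grouping follows the idea of Paterson and Stockmeyer [12].

Second, by (2.7),

$$U:=(A^H-sI)^{-1}W_j\Theta_j(s)=[N_{j+1}~~0]-Z_j\Phi_j(s).$$

Columns $p+1,\ldots,p+r$ of $U$ equal $-\beta_j(s)\Pi$. The remaining columns take $p+m-r$ solves. Then $G_{j+1}$ is read off from

$$[G_{j+1}~~0]=B^HU+[G_1\cdots G_j]\Phi_j(s),$$

and we obtain $\hat N_{j+1}=UL_{j+1}$ and $W_{j+1}=W_j+\hat N_{j+1}\hat F$.

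Third, we update the sums. By Lemma 2.2(a),

$$Z_{j+1}P_{j+1}^{-1}\begin{bmatrix}\Xi\\\Xi'\end{bmatrix}=Z_jP_j^{-1}\Xi+\hat N_{j+1}\Sigma^{-1}\Gamma^H\begin{bmatrix}\Xi\\\Xi'\end{bmatrix}.$$

Each new $D_g$ is of this form, with $Z_jP_j^{-1}\Xi$ equal to the old $D_g$, or to zero for a new group. ∎

The coefficients of $j$ in (4.1) and (5.3) agree, for every $\nu$, if $m\le p$ or $q=p$. In the remaining case $m>p$, $p<q<2p$, their ratio is $m/\max(p,r)$. This is less than $2$ because $p+r>m$. For $\nu=0$, Theorem 5.2 also shows that the leading term in Corollary 4.3 with $\ell=1$ is attained for $\gamma=\mu$, and for all $\gamma=1,\ldots,m$ if $m\le p$.

**Remark 5.3.** For $m>p$ the storage drops abruptly at $q=2p$. Take the sizes $p=3$, $m=15$, $j=89$ of one of the runs in [4, Section 6], and $\nu=0$. Under the assumptions of Theorem 4.1, three solves per step require at least $255$ vectors, and five solves still require at least $221$. With six solves, Algorithm 1 retains $36$ vectors. RADI takes eighteen solves.

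### 5.3. Large batches and repeated shifts

The factor $\ell$ in (4.2) has the right order. Compute each $N_k$ with $p$ solves, record $G_k$, and retain only the sums of the $N_k$ over groups of $\nu+1$ indices. Horner's rule as above, now based on (2.1), gives $W_j=W_0+Z_jF_j$ with $(m+p)\nu$ products at the end of each batch. For $\varepsilon>0$ and $\nu=\lfloor\varepsilon\ell/(m+p)\rfloor$, this takes at most $p+\varepsilon$ calls per shift. The storage grows at the rate

$$\gamma=\frac p{\nu+1}\le\frac{p(m+p)}{\varepsilon\ell},$$

while Corollary 4.3 requires $\gamma\ge(\mu-\varepsilon)/\ell$ as $J\to\infty$.

The assumption of distinct shifts cannot be dropped. RADI forms its new block $\hat Z$ from the columns of $(A^H-sI)^{-1}W_j$, and the columns of $W_{j+1}-W_j$ lie in the range of $\hat Z$. If $s$ never changes, $(A^H-sI)^{-1}W_j$ can therefore be kept up to date with the $p$ solves $(A^H-sI)^{-1}\hat Z$.

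## 6. Concluding Remarks

For distinct shifts and in the models of Section 4, a short recurrence for the Riccati ADI residual factor and feedback gain costs exactly $p+\min(m,p)$ solves per step. Below this threshold the storage grows linearly, and batches of a fixed size reduce only the rate of growth. The two algorithms in [4] are both optimal in this sense when $m=p$. For $m\ne p$, one of them is improved by an algorithm from Section 5.

Some questions remain open. For vector algorithms with $m>p$ and $p<q<2p$, the optimal growth rate is determined only up to a factor less than two. Theorem 4.2 counts a product as a full call, and we have not determined how much cheap products can save when the shifts are known in advance. The lower bounds do not cover methods that inspect the entries of $A$, use nonreal auxiliary shifts, or only approximate the iterates. Finally, the new algorithms have been analyzed in exact arithmetic only, and we report no numerical experiments.
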